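# Updating with repeated evidence: order effects, oscillation and undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional updating strategy of Kulasekere et al. converges when one proposition is received repeatedly. It is shown that this does not extend to a repeated finite list of propositions, with either proportional inertia weights or the most flexible integrity based weights. For proportional inertia and every $\eta>0$, a list on 13 singletons is constructed such that, from a suitably chosen prior, the belief in a fixed proposition has lower limit $0$ and upper limit above $1-\eta$. For another prior, with finitely many pieces of evidence placed before the repeated list, exchanging the first two pieces turns a belief that tends to $0$ into one that eventually stays above $1-\eta$. For this list and proposition, neither effect occurs when the prior is a probability. For the most flexible integrity based weights, one fixed frame and list are constructed for which it is undecidable whether the updates of a given rational prior converge from round to round.

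*Keywords:* Dempster–Shafer theory; Fagin–Halpern conditional; Updating evidence; Non-commutativity; Convergence; Undecidability

## 1. Introduction

Dempster–Shafer (DS) theory [1,2] represents partial knowledge by assigning mass to sets of possibilities. Among its conditioning rules, that of Fagin and Halpern [3] gives the lower envelope of the compatible conditional probabilities and again produces a belief function [3–5]. Kulasekere et al. [6] turned it into an updating strategy by averaging the current evidence with its conditional. Apart from the extreme weights $0$ and $1$, they single out two rules for the average. *Proportional inertia* gives every piece of evidence the same weight. The *most flexible integrity based* rule raises the belief in the received proposition exactly to its previous plausibility.

Consider a decision node that polls several sources in turn, each of which keeps sending the same report. The reports may conflict, but nothing new arrives after the first round. One would expect the node's beliefs to stabilize. Under proportional inertia, one would also expect the order of the earliest reports to be forgotten, since their weight tends to zero.

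Earlier work supports these expectations. For one repeated proposition, convergence follows from [6, Eq. (51)]. Consensus results are available for a related equation that conditions the incoming body of evidence [7], and the strategy of [6] was extended to data streams in [8]. For a probabilistic prior, proportional inertia is an instance of the online EM algorithm, whose convergence under regularity conditions is proved in [9]; see [10] for a closely related cyclic method. The conditional is known not to commute [3,11], and the consequences for updating are left open in [6, Section 6]. We know of no earlier example in which either weight rule fails to converge under a repeated list.

In this paper, we first show that both expectations fail for proportional inertia, by an amount arbitrarily close to the largest possible (Theorem 10). Three disjoint focal elements of size two, added to a prior otherwise supported on singletons, are enough. We then show that the most flexible rule can run a counter machine, so that no algorithm decides when it converges (Theorem 15).

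The first proof reduces the updates to a time-reversed form of the three-species system of May and Leonard [12]. Placing complicated motion on an invariant hypersurface of such a system is an idea of Smale [13]. The second proof uses the passage from sums to minima known as ultradiscretization [14], and the simulation of machines by piecewise affine maps [15]. Our contribution is to realize these mechanisms within the two rules of [6], with errors controlled for all time.

## 2. Preliminaries

### 2.1. DS notions

Let $\Theta$ be a finite frame. A *basic belief assignment* (BBA) is a map $m:2^\Theta\to[0,1]$ with $m(\emptyset)=0$ and total mass $1$. Its *focal elements* are the sets of positive mass, and it is *probabilistic* if these are all singletons. Belief and plausibility are $\mathrm{Bel}(B)=\sum_{X\subseteq B}m(X)$ and $\mathrm{Pl}(B)=1-\mathrm{Bel}(\Theta-B)$.

For $\mathrm{Bel}(A)>0$, the conditionals are

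$$
\mathrm{Bel}(B|A)=\frac{\mathrm{Bel}(A\cap B)}{\mathrm{Bel}(A\cap B)+\mathrm{Pl}(A-B)},\qquad
\mathrm{Pl}(B|A)=\frac{\mathrm{Pl}(A\cap B)}{\mathrm{Pl}(A\cap B)+\mathrm{Bel}(A-B)}. \tag{1}
$$

They are the belief and plausibility of a BBA $m(\cdot|A)$ [3].

### 2.2. Updating strategies

**Definition 1** (*Conditional update* [6]). On receiving a piece of evidence $A$ with $\mathrm{Bel}(A)>0$, the BBA $m$ is replaced by $\alpha m+(1-\alpha)m(\cdot|A)$.

(i) The *proportional inertia* (PI) rule uses $\alpha=(N_0+\tau)/(N_0+\tau+1)$. Here the positive integer $N_0$ is the number of pieces behind the prior, and $\tau$ is the number received since.

(ii) The *most flexible integrity of available evidence* (IAE) rule uses $\alpha=(1-\mathrm{Pl}(A))/(1-\mathrm{Bel}(A))$. If $\mathrm{Bel}(A)=1$, the BBA is unchanged.

**Definition 2** (*Repeated evidence*). A *list* is a finite sequence of propositions, with repetitions allowed. It is presented over and over, and each presentation is a *round*. The updates *settle* if, for each position in the list, the BBAs at that position in successive rounds converge.

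We write $\Delta x$ for the change in a quantity $x$ over one round. Apart from this, the notations of Sections 3 and 4 are independent.

## 3. Proportional inertia based updating

### 3.1. Counts

Let $m_\tau$ be the BBA after $\tau$ pieces, and call $w_\tau=(N_0+\tau)m_\tau$ the *counts*. The PI rule becomes

$$
w_{\tau+1}=w_\tau+m_\tau(\cdot|A). \tag{2}
$$

Counts with a positive integer total specify both a prior and $N_0$. We write $\mathrm{bel}$ and $\mathrm{pl}$ for belief and plausibility computed from counts. They may be used on the right-hand sides of (1), which are unaffected by scaling.

Two consequences will be used repeatedly. The amount that a piece $A$ adds to $\mathrm{bel}(C)$ equals the amount it adds to $\mathrm{bel}(C\cap A)$. Also, a zero belief remains zero.

### 3.2. Probabilistic BBA

The following benchmark is a version of the convergence results in [9,10]. We include a proof for our setting.

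**Lemma 3.** *Let a probabilistic prior be updated by the PI rule with finitely many pieces followed by a repeated list $A_1,\dots,A_D$. Suppose every piece has positive prior probability. Then each $\mathrm{Bel}_\tau(A_k)$ converges. The limit depends only on the support of the prior and the multiplicities in the list.*

**Proof.** The updates are probabilities $P$ with the same support as the prior. Let $P^*$ maximize $\sum_k\log P(A_k)$ among probabilities concentrated on this support, and put
$$V=\sum_\theta P^*(\theta)\log P(\theta)\le0.$$
A piece $A$ changes $V$ by
$$P^*(A)\log\bigl(1+1/\mathrm{bel}(A)\bigr)-\log\bigl(1+1/\mathrm{bel}(\Theta)\bigr).$$

At the start of round $n$, we have $\mathrm{bel}(A_k)\ge n-1$ and $\mathrm{bel}(\Theta)=Dn+O(1)$. Put $r_k=P^*(A_k)/P(A_k)$. Since $\sum_k\log r_k\ge0$,
$$
\Delta V\ge\frac1{\mathrm{bel}(\Theta)}\sum_k(r_k-1-\log r_k)-O(n^{-2}).
$$
Thus $\sum_n n^{-1}(r_k-1-\log r_k)<\infty$ for every $k$.

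Each $r_k$ changes by $O(1/n)$ in a round. If $|r_k-1|\ge\delta$ at round $n$, then $|r_k-1|\ge\delta/2$ on $[n,(1+c)n]$, with $c>0$ independent of $n$. This can happen only finitely often, so $r_k\to1$. □

### 3.3. A list on thirteen singletons

Let
$$\Theta=\{\theta_i,\mu_i,\omega_i,\gamma_i:i=1,2,3\}\cup\{\zeta\},$$
with indices read modulo $3$. The proposition to be observed is $B=\{\theta_1,\gamma_1\}$.

Fix an integer $\Lambda\ge8$. Let $\varepsilon$ be the reciprocal of an integer that is sufficiently large in terms of $\Lambda$. In the rest of Section 3, constants in $O(\cdot)$ depend only on $\Lambda$. Set

$$
\kappa=\frac{\Lambda-1}{\Lambda^3},\quad \rho=1-\frac1\Lambda-\kappa\varepsilon,\quad Q=\varepsilon^{-2},\quad H_1=\Lambda^3\varepsilon^{-5},\quad H_2=H_3=\Lambda^3\varepsilon^{-4}.
$$

The list is given in Table 1. Its multiplicities are integers, and its order is arbitrary.

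**Table 1.** The list of evidence

| Proposition | Occurrences per round |
|---|---|
| $P_i=\{\theta_i,\mu_i\}$ | $Q$ |
| $R_i=\{\theta_i,\theta_{i-1},\omega_i,\mu_i\}$ | $(\Lambda-1)Q$ |
| $G_1=\{\theta_1,\gamma_1,\zeta\}$; $G_i=\{\theta_i,\gamma_i\}$ for $i=2,3$ | $\rho H_i$ |
| $E_i=\{\gamma_i,\omega_i\}$ | $(1-\rho)H_i$ |
| $\{\zeta\}$ | $1$ |

The pieces $R_i$ let $\theta_i$ and $\theta_{i-1}$ suppress $\mu_i$, which competes with $\theta_i$ in $P_i$. The large plausibility of $\omega_i$ prevents $R_i$ from giving appreciable mass to either $\theta$ directly (see Section 5). The pieces $G_i$ supply a nearly constant growth rate.

The length of the list is $D=H_1(1+O(\varepsilon))$. We number the rounds $n=N,N+1,\dots$, starting from $N=D$.

**Definition 4** (*Standard counts*). The counts at the start of round $N$ are *standard* if their focal elements are the sets $\{\theta_i\}$, $\{\mu_i\}$, $E_i$ and $\{\zeta\}$, and

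$$
w(\{\mu_i\})=(\Lambda-3\varepsilon)QN,\qquad 0\le w(E_i)-H_iN\le1,\qquad w(\{\zeta\})+\sum_iw(\{\theta_i\})\le QN.
$$

Lemmas 5–9 concern updates that start from standard counts. Every piece then has positive belief at all times. Put $T_i=R_i-\{\mu_i\}$, and define $b_i,t_i,d_i$ at the start of round $n$ by

$$
\mathrm{bel}(\{\theta_i\})=Qn\,b_i,\qquad \mathrm{bel}(T_i)=Qn\,t_i,\qquad \mathrm{pl}(\{\mu_i\})=Qn(\Lambda-d_i).
$$

Initially $t_i=b_i+b_{i-1}$ and $d_i=3\varepsilon$.

Two estimates hold throughout every round $n$. First, $\{\omega_i\}$ and $\{\gamma_i\}$ always have zero belief, so each piece $E_i$ adds $1$ to the plausibility count of both. Hence

$$
\mathrm{pl}(\{\omega_i\})\ge H_in/\Lambda. \tag{3}
$$

Second, consider $\mathrm{bel}(\{\theta_i\})+\mathrm{pl}(G_i-\{\theta_i\})$. It gains exactly $1$ from each $G_i$ or $E_i$, and nothing from $G_j$ or $E_j$ with $j\ne i$. It gains $O(Q)$ per round from the remaining pieces. Since $Q/H_i$ and $1/n$ are at most $\varepsilon^2$,

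$$
\mathrm{bel}(\{\theta_i\})+\mathrm{pl}(G_i-\{\theta_i\})=H_in\,(1+O(\varepsilon^2)). \tag{4}
$$

**Lemma 5.** *Suppose all $b_i,t_i,|d_i|$ are at most $4\Lambda\varepsilon$ at the start of round $n$, and let $h=1/(n+1)$. Then*

$$
\begin{aligned}
\Delta b_i&=h\,b_i\left[(d_i-b_i)/\Lambda^2-\kappa\varepsilon+O(\varepsilon^2)\right],\\
\Delta t_i&=h\left[b_i+b_{i-1}-t_i/\Lambda+O(\varepsilon^2)\right],\\
\Delta d_i&=h\left[(b_i+(\Lambda-1)t_i)/\Lambda-d_i+O(\varepsilon^2)\right].
\end{aligned} \tag{5}
$$

**Proof.** During the round, every belief or plausibility count changes by at most $D\le\varepsilon^2Qn$. By (1), (3) and (4), the count $\mathrm{bel}(\{\theta_i\})$ changes by a factor $1+O(1/n)$. Its total gains from the pieces $P_i$, from the pieces $G_i$, and from the pieces $R_i,R_{i+1}$ are therefore, respectively,

$$
Qb_i\left[\frac1{\Lambda-d_i+b_i}+O(\varepsilon^2)\right],\qquad Qb_i\left[\rho+O(\varepsilon^2)\right],\qquad Qb_i\,O(\varepsilon^2). \tag{6}
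$$

The pieces $R_i$ add $Q[(\Lambda-1)t_i/(\Lambda-d_i+t_i)+O(\varepsilon^2)]$ to $\mathrm{bel}(T_i)$. Every other piece meets $T_i$ in $\emptyset$, $\{\omega_i\}$, $\{\theta_i\}$ or $\{\theta_{i-1}\}$. By (6), these other pieces add $Q[b_i+b_{i-1}+O(\varepsilon^2)]$.

Only $P_i$ and $R_i$ contain $\mu_i$. Together they add to $\mathrm{pl}(\{\mu_i\})$ the amount
$$
Q\left[\Lambda-\frac{b_i}{\Lambda-d_i+b_i}-\frac{(\Lambda-1)t_i}{\Lambda-d_i+t_i}+O(\varepsilon^2)\right].
$$

If a count $Qnx$ gains $Qg$ in a round, then $\Delta x=h(g-x)$. Expanding the fractions gives (5). □

The error in the first equation of (5) is proportional to $b_i$. This will matter when $b_i$ becomes very small.

We now eliminate $t_i$ and $d_i$. Put $v_i=b_i/\varepsilon$, $N_1=N\varepsilon^{-\Lambda}$ and $\sigma_n=\kappa\varepsilon/(n+1)$. Note that $\sum_n\sigma_n=\infty$.

**Lemma 6.** *Suppose $\max_i v_i(N)\le3/4$. Then*
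$$v_i(n)=v_i(N)\bigl(1+O(\varepsilon\log(1/\varepsilon))\bigr)\qquad\text{for }N\le n\le N_1.$$
*For as long as $\max_iv_i$ has not exceeded $1$, the hypothesis of Lemma 5 holds and, for $n\ge N_1$,*

$$
\Delta v_i=\sigma_nv_i\left[(\Lambda-1)v_i+\Lambda v_{i-1}-1+O(\varepsilon)\right]. \tag{7}
$$

**Proof.** While all $v_i\le1$, induction in (5) gives $t_i\le3\Lambda\varepsilon$ and $|d_i|\le4\Lambda\varepsilon$. Thus Lemma 5 applies and $\Delta\log v_i=O(h\varepsilon)$. Summing this up to $N_1$ proves the first assertion.

Define
$$
e_i=t_i-\Lambda(b_i+b_{i-1}),\qquad f_i=d_i-t_i+b_i+b_{i-1}-b_i/\Lambda .
$$
Since $\Delta b_i=O(h\varepsilon^2)$, Eq. (5) gives
$$
\Delta e_i=-he_i/\Lambda+O(h\varepsilon^2),\qquad \Delta f_i=-hf_i+O(h\varepsilon^2).
$$
Both quantities are initially $O(\varepsilon)$, so both are $O(\varepsilon(N/n)^{1/\Lambda}+\varepsilon^2)$ at round $n$. For $n\ge N_1$ they are $O(\varepsilon^2)$, whence
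$$
d_i-b_i=\frac{\Lambda-1}{\Lambda}\left[(\Lambda-1)b_i+\Lambda b_{i-1}\right]+O(\varepsilon^2).
$$
Substitution in (5) yields (7). □

### 3.4. Behavior of updates

We identify three regimes: the $b_i$ can persist, vanish, or take turns dominating. The first regime needs no upper bound on the $b_i$.

**Lemma 7.** *If $b_i(N)\ge2\varepsilon$ for all $i$, then $b_i\ge2\varepsilon$ and $d_i\ge3\varepsilon$ for all $i$ in every round.*

**Proof.** Suppose these inequalities hold at the start of round $n$. Throughout that round,
$$
\mathrm{bel}(\{\theta_i\})\ge2\varepsilon Qn,\qquad \mathrm{bel}(T_i)\ge4\varepsilon Qn,\qquad \mathrm{pl}(\{\mu_i\})\le Qn(\Lambda-3\varepsilon+\varepsilon^2).
$$
By (1) and (4), the pieces $P_i$ and $G_i$ add to $\mathrm{bel}(\{\theta_i\})$ at least
$$
2\varepsilon Q\left[\frac1{\Lambda-\varepsilon+\varepsilon^2}+\rho-O(\varepsilon^2)\right]
=2\varepsilon Q\left[1+\frac{\varepsilon}{\Lambda^3}-O(\varepsilon^2)\right]\ge2\varepsilon Q.
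$$
The gain of $\mathrm{pl}(\{\mu_i\})$ is at most
$$
Q\left[\Lambda-\frac{2\varepsilon}{\Lambda}-\frac{4\varepsilon(\Lambda-1)}{\Lambda}+O(\varepsilon^2)\right]\le Q(\Lambda-3\varepsilon).
$$
Hence the inequalities hold at the start of round $n+1$. □

For the other two regimes, put $S=v_1+v_2+v_3$ and $p_i=v_i/S$. Call a sequence of intervals of rounds $[n_j,n_j']$ *long* if $n_j\to\infty$ and $n_j'/n_j\to\infty$.

**Lemma 8.**

(i) *If $S(N)\le1/(3\Lambda)$, then $S<1$ in every round and $S\to0$.*

(ii) *There are standard counts with an integer total such that $S<1$ in every round and $1/(2\Lambda)\le S\le4/\Lambda$ for $n\ge N_1$. For these counts, each $p_i$ tends to $1$ uniformly on some long sequence of intervals.*

**Proof.** Write
$$
\phi_i=(\Lambda-1)p_i+\Lambda p_{i-1},\qquad \chi=p_1p_2+p_2p_3+p_3p_1\in[0,1/3].
$$
Then $\bar\phi=\sum_ip_i\phi_i=\Lambda-1-(\Lambda-2)\chi$ lies in $[\Lambda/2,\Lambda]$. Whenever (7) holds,

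$$
\Delta S=\sigma_nS\left[S\bar\phi-1+O(\varepsilon)\right],\qquad
\Delta\log p_i=\sigma_n\left[S(\phi_i-\bar\phi)+O(\varepsilon)\right]. \tag{8}
$$

In this range, once $S<1/(2\Lambda)$, it decreases to $0$. Once $S>4/\Lambda$, it increases until it exceeds $1$. The first fact and Lemma 6 prove (i). We prove (ii) in three steps.

*Choice of the prior.* For $0<s\le3/4$, take the standard counts with $v(N)=s(2/3,1/6,1/6)$, with $w(E_i)=H_iN$, and with total count $QN$ on $\theta_1,\theta_2,\theta_3,\zeta$. Their total is an integer independent of $s$, and each $S(n)$ is continuous in $s$.

Let $U^+$ be the set of $s$ for which $S(n)>4/\Lambda$ for some $n\ge N_1$. Let $U^-$ be the set of $s$ for which $S(n)<1/(2\Lambda)$ for some $n\ge N_1$, with $S<1$ on $[N_1,n]$. Both sets are open in $(0,3/4]$, and the two facts above show that they are disjoint. By Lemma 6, $U^-$ contains all small $s$ and $U^+$ contains $3/4$.

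An interval is connected, so some $s$ belongs to neither set. Fix this $s$. The stated bounds on $S$ follow, and (8) holds for all $n\ge N_1$.

*Approach to the boundary.* For $\Pi=p_1p_2p_3$, Eq. (8) gives
$$
\Delta\log\Pi=\sigma_n\left[-S(\Lambda-2)(1-3\chi)+O(\varepsilon)\right].
$$
We have $\Pi(N)=1/54$, so $\Pi(N_1)\le1/50$. The quantity $1-3\chi$ vanishes only at $p=(1/3,1/3,1/3)$, where $\Pi=1/27$. It therefore has a positive absolute lower bound on $\{\Pi\le1/50\}$. For small $\varepsilon$, it follows that $\Pi$ decreases to $0$.

*Visits to every vertex.* We have $\phi_{i+1}-\phi_i=p_i+(\Lambda-1)p_{i+1}-\Lambda p_{i-1}$. Hence, by (8),

$$
p_{i-1}\le\frac1{4\Lambda}\quad\Longrightarrow\quad \Delta\log\frac{p_{i+1}}{p_i}\ge\frac{\sigma_n}{8\Lambda}. \tag{9}
$$

Let $q$ be an accumulation point of $p(n)$. Since $\Pi\to0$, there is an $i$ with $q_{i-1}=0<q_i$. We claim that the vertex $p_{i+1}=1$ is also an accumulation point.

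Take $0<\delta<\min\{q_i,1/(4\Lambda)\}$. Choose an arbitrarily late round at which $p_i\ge\delta$ and $p_{i-1}\le\delta p_i$, and from which onward $\Pi\le\delta^3/(8\Lambda)$. While $p_i\ge\delta$, the inequality $p_{i-1}\le\delta p_i$ passes to the next round:

- If $p_{i+1}\le1/(4\Lambda)$, the ratio $p_{i-1}/p_i$ decreases, by (9) with $i-1$ in place of $i$.
- Otherwise, that ratio equals $\Pi/(p_i^2p_{i+1})\le\delta/2$, and one round cannot double it.

During these rounds (9) applies, while $p_{i+1}/p_i\le1/\delta$. They must therefore end. When they do, $p_i<\delta$ and $p_{i-1}<\delta^2$. Since $\delta$ is arbitrary, the claim follows.

Applying the claim repeatedly shows that all three vertices are accumulation points. Finally, $|\Delta\log p_l|=O(1/n)$ for every $l$. Thus, if $p(n_j)$ tends to a vertex, the convergence is uniform on $[n_j,n_j']$ provided $n_j'/n_j\to\infty$ slowly enough. □

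The beliefs in the $\theta_i$ are tiny. We next show that $B$ magnifies their behavior. Let $a_n$ be the amount added to $\mathrm{bel}(\{\theta_1\})$ by the pieces $P_1,R_1,R_2$ of round $n$.

**Lemma 9.** *Consider a long sequence of intervals, and evaluate $\mathrm{Bel}(B)$ at their right endpoints.*

(i) *If $a_n\to0$ uniformly on the intervals, then $\mathrm{Bel}(B)\to0$.*

(ii) *If $a_n\ge1/(4\Lambda^2\varepsilon)$ on the intervals, then $\liminf\mathrm{Bel}(B)>1-2/\Lambda$.*

**Proof.** Put $X=\mathrm{bel}(B)$, $Y=\mathrm{pl}(\{\zeta\})$ and $z=X/(X+Y)$. A piece $G_1$ adds $z$ to $X$ and $1-z$ to $Y$, so it leaves $z$ unchanged. The other pieces of round $n$ together add $a_n$ to $X$ and $1$ to $Y$. As $n\to\infty$, the total count is $Dn(1+o(1))$, and

$$
\rho H_1(n-N)\le X+Y\le Dn(1+o(1)),\qquad
\Delta z=\frac{a_n(1-z)-z+o(1)}{X+Y}.
$$

Suppose $a_n\ge a$ on the intervals, where $a>0$ is constant. There, $y=a/(1+a)-z$ satisfies
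$$\Delta y\le\frac{-(1+a)y+o(1)}{X+Y}.$$
The sum of $1/(X+Y)$ over the $j$th interval tends to infinity. Hence $\liminf z\ge a/(1+a)$ at the right endpoints. In the same way, $a_n\le a$ gives $\limsup z\le a/(1+a)$.

Finally,
$$z\,(\rho H_1/D-o(1))\le\mathrm{Bel}(B)\le z.$$
Letting $a\to0$ proves (i). Taking $a=1/(4\Lambda^2\varepsilon)$ gives the lower bound $1-1/\Lambda-O(\varepsilon)$, which proves (ii). □

We can now state the first main result.

**Theorem 10.** *For every $\eta>0$ there are a list on a frame of 13 singletons and a proposition $B$ with the following properties under the PI rule.*

(i) *For some prior and some $N_0$, repeating the list gives*
$$\liminf_{\tau\to\infty}\mathrm{Bel}_\tau(B)=0,\qquad\limsup_{\tau\to\infty}\mathrm{Bel}_\tau(B)>1-\eta.$$

(ii) *For some rational prior, some $N_0$, and some stream consisting of finitely many pieces followed by the repeated list, $\mathrm{Bel}_\tau(B)\to0$. If the first two pieces are exchanged, then $\liminf_\tau\mathrm{Bel}_\tau(B)>1-\eta$.*

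(iii) *For every probabilistic prior giving all the pieces positive probability, $\mathrm{Bel}_\tau(B)$ converges to the same limit along all three streams.*

**Proof.** Use Table 1 with an integer $\Lambda\ge\max\{8,2/\eta\}$. In both regimes of Lemma 8, Eq. (6) gives

$$
a_n=\frac{v_1}{\Lambda\varepsilon}\,(1+O(\varepsilon)). \tag{10}
$$

(i) Take the counts of Lemma 8(ii). On long intervals where $p_2\to1$, we have $a_n\to0$. On long intervals where $p_1\to1$, we eventually have $v_1\ge1/(3\Lambda)$, and so $a_n\ge1/(4\Lambda^2\varepsilon)$. Lemma 9 gives both claims.

(ii) Put $F=\{\theta_1,\theta_2,\theta_3,\zeta\}$ and $c=1/(200\Lambda)$. Give each singleton in $F$ the count $c$, each $\{\mu_i\}$ its standard count, and each $E_i$ the count $H_iN$. Add $1-4c$ to $E_1$, which makes the total an integer.

The stream begins with $\{\zeta\}$ and $F$. It continues with $16\varepsilon QN$ further copies of $F$, and then with the repeated list. Before the list begins, every focal element is a singleton in $F$ or is disjoint from $F$. A piece $F$ therefore preserves the proportions within $F$. For either order of the first two pieces, the counts are standard when the list begins, and their total on $F$ lies between $16\varepsilon QN$ and $17\varepsilon QN$.

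If $\{\zeta\}$ comes first, each $\theta_i$ holds the share $c/(1+4c)$ of this total. Thus $S(N)\le51c<1/(3\Lambda)$, and Lemma 8(i) with (10) gives $a_n\to0$.

If $F$ comes first, the share is $(c+1/4)/(4c+2)\ge1/8$, so $b_i(N)\ge2\varepsilon$. By the estimates in the proof of Lemma 7, the pieces $P_1$ alone give $a_n\ge2/(\Lambda\varepsilon)$ in every round.

Apply Lemma 9 to the intervals $[\lceil\sqrt j\,\rceil,j]$. The variation of $\mathrm{Bel}(B)$ within a round tends to zero, so the conclusions hold along all $\tau$.

(iii) For a probability, $\mathrm{Bel}(B)=\mathrm{Bel}(G_1)-\mathrm{Bel}(\{\zeta\})$. Both propositions are on the list, so Lemma 3 applies. □

Three remarks indicate the scope of this result.

1. Beliefs lie in $[0,1]$, so the worst-case oscillation and the worst-case lasting effect of one exchange both have supremum exactly $1$.
2. The priors in (i) and (ii) have pairwise disjoint focal elements. Only three of these are non-singletons, each of size two. Every piece of evidence has at most four elements.
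3. The prior in (i) is obtained by a connectedness argument. We do not claim that it is rational, or that nearby priors also oscillate.

## 4. Integrity based updating

The most flexible IAE rule never changes a probabilistic BBA. We show that on general BBAs it can simulate any counter machine.

### 4.1. An invariant family of focal elements

Let $\Theta=\{e_0,e_1,e_2,e_3,r_0,\dots,r_k\}$. We use BBAs whose focal elements are exactly
$$
K_1=\{e_0,e_1\},\quad K_2=\{e_1,e_2\},\quad K_3=\{e_2,e_3\},\quad W_i=\{e_3,e_0,r_i\}\quad(0\le i\le k).
$$
Each piece $A$ will be some $K_j$, or a union $W_I=\bigcup_{i\in I}W_i$ with $I\ne\emptyset$.

Let $\mathrm{In}$ consist of the focal elements contained in $A$, let $\mathrm{Out}$ consist of those disjoint from $A$, and let $\mathrm{Mid}$ contain the rest. For $A=K_1,K_2,K_3,W_I$, the family $\mathrm{Out}$ is respectively $\{K_3\}$, $\{W_0,\dots,W_k\}$, $\{K_1\}$, $\{K_2\}$. We write $m(\mathrm{In})$ for the total mass of $\mathrm{In}$, and similarly for other families.

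**Lemma 11.** *For these BBAs and pieces, the most flexible IAE rule creates no new focal elements and gives*

$$
m'(X)=m(X)\cdot
\begin{cases}
m(\mathrm{In}\cup\mathrm{Mid})/m(\mathrm{In}),&X\in\mathrm{In},\\
m(\mathrm{Out})/m(\mathrm{Mid}\cup\mathrm{Out}),&X\notin\mathrm{In}.
\end{cases} \tag{11}
$$

**Proof.** If $C\subseteq A$ contains a member of $\mathrm{In}$, it contains $X\cap A$ for every $X\in\mathrm{Mid}$. Hence $\mathrm{Pl}(A-C)=m(\mathrm{In})-\mathrm{Bel}(C)$, and (1) gives $\mathrm{Bel}(C|A)=\mathrm{Bel}(C)/m(\mathrm{In})$. For other $C\subseteq A$, both sides of this last equality vanish. Thus $m(\cdot|A)$ is the normalized restriction of $m$ to $\mathrm{In}$.

The second factor in (11) is $\alpha$. The first follows because the masses sum to $1$. □

Call $\delta(X)=-\log_2m(X)$ the *depth* of $X$. Replacing each sum in (11) by its largest term gives the *ideal step*

$$
\delta'(X)=\delta(X)+
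\begin{cases}
\min_{\mathrm{In}\cup\mathrm{Mid}}\delta-\min_{\mathrm{In}}\delta,&X\in\mathrm{In},\\
\min_{\mathrm{Out}}\delta-\min_{\mathrm{Mid}\cup\mathrm{Out}}\delta,&X\notin\mathrm{In}.
\end{cases} \tag{12}
$$

In the maximum norm, this map is $3$-Lipschitz and differs from the true step by at most $\log_2(k+4)$. Consequently, true and ideal depths that start within $\log_2(k+4)$ of each other remain within a constant throughout one round. The constant depends only on $k$ and the list.

### 4.2. Registers

**Definition 12** (*Configuration*). For $u>0$ and $x\in[0,\infty)^k$, a *configuration* $[u;x]$ is a vector of ideal depths with
$$
\delta(K_1)=u,\quad\delta(K_2)=0,\quad\delta(K_3)\ge u,\quad\delta(W_0)\ge u,\quad\delta(W_i)=u+4ux_i\quad(1\le i\le k).
$$
We call $x_i$ the content of *register* $i$. The register is *empty* if $x_i=0$.

**Lemma 13.** *Under (12), the following sequences of pieces take configurations to configurations. Only the third changes $u$.*

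(i) $\mathsf{sub}(I)=(W_I)$, *for $\emptyset\ne I\subseteq\{1,\dots,k\}$, subtracts $\min_{i\in I}x_i$ from each register in $I$.*

(ii) $\mathsf{tick}=(K_3,W_0,K_1,K_2)$ *adds $1$ to every register. It ends with $\delta(K_3)=3u$ and $\delta(W_0)=2u$.*

(iii) $\mathsf{grow}=(\mathsf{tick},K_1,K_2)$ *replaces $u$ by $5u$ and each $x_i$ by $(x_i+2)/5$.*

(iv) *If $\{x_1,x_2\}=\{0,1\}$, then* $\mathsf{show}=(K_3,W_{\{1,2\}},K_1,K_2)$ *adds $1/4$ to registers $1,2$ and adds $1$ to the others.*

*After each piece, one focal element has depth $0$ and all others have depth at least the initial $u$. This element does not depend on $x$, except after the second piece of* $\mathsf{show}$*. There it is $W_1$ if $x_1=0$, and $W_2$ if $x_2=0$.*

**Proof.** In (i), the minimum over $\mathrm{In}\cup\mathrm{Mid}$ is $u$ and the minimum over $\mathrm{Out}$ is $0$. The claim follows from (12).

At every step in (ii)–(iv), some member of $\mathrm{Mid}$ has depth $0$. The step therefore shifts $\mathrm{In}$ so that its minimum is $0$, and adds $\min_{\mathrm{Out}}\delta$ to every other depth. Table 2 gives the calculation for (ii) and (iii).

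In (iv), the second piece puts $W_1,W_2$ at depths $4ux_1,4ux_2$ and adds $u$ to the rest. Each of the last two pieces again adds $u$ outside $\mathrm{In}$. □

**Table 2.** Ideal depths during $\mathsf{tick}$ (first four pieces) and $\mathsf{grow}$ (all six)

| Piece received | $K_1$ | $K_2$ | $K_3$ | $W_0$ | $W_i,\ i\ge1$ |
|---|---|---|---|---|---|
| (start) | $u$ | $0$ | $\ge u$ | $\ge u$ | $u+4ux_i$ |
| $K_3$ | $2u$ | $u$ | $0$ | $\ge2u$ | $2u+4ux_i$ |
| $W_0$ | $3u$ | $2u$ | $u$ | $0$ | $3u+4ux_i$ |
| $K_1$ | $0$ | $3u$ | $2u$ | $u$ | $4u+4ux_i$ |
| $K_2$ | $u$ | $0$ | $3u$ | $2u$ | $5u+4ux_i$ |
| $K_1$ | $0$ | $3u$ | $6u$ | $5u$ | $8u+4ux_i$ |
| $K_2$ | $5u$ | $0$ | $11u$ | $10u$ | $13u+4ux_i$ |

Write $a\ominus b=\max\{a-b,0\}$.

**Lemma 14.** *Fix an expression built from register contents and nonnegative integers by $+$ and $\ominus$, and fix a bound on its inputs. Suppose register $k$ and sufficiently many other registers are empty. Then a fixed sequence of* $\mathsf{sub}$ *and* $\mathsf{tick}$ *operations writes the value of the expression into an empty register other than $k$, and leaves all other contents as they were.*

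**Proof.** The operation $\mathsf{sub}(\{i\})$ clears register $i$. With register $k$ empty, $\mathsf{tick}$ followed by $\mathsf{sub}(\{1,\dots,k\}-\{i\})$ adds $1$ to register $i\ne k$ alone. Hence fixed nonnegative integers can be added to chosen registers.

Suppose three registers hold $(a,b,0)$, and let $C\ge a$ be a fixed integer. Additions of $C$ alternating with $\mathsf{sub}$ give
$$
(a,b,0)\to(a,b,C)\to(0,b,C-a)\to(C,b+C,C-a)\to(a,a+b,0).
$$
The first $\mathsf{sub}$ acts on the first and third registers, and the second acts on all three. This provides copying and addition.

Applying $\mathsf{sub}$ to copies of $a$ and $b$ gives $(a\ominus b,\,b\ominus a)$. The result follows by induction on the expression, clearing intermediate values at the end. □

In particular, we can compute $\min\{a,b\}=a\ominus(a\ominus b)$ and $|a-b|=(a\ominus b)+(b\ominus a)$.

### 4.3. Repeated updating

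A *two-counter machine* has finitely many states, numbered $1,2,\dots$, and two nonnegative integer counters. Depending on its state and on which counters are zero, it changes state and alters each counter by $-1$, $0$ or $1$. It never decrements a zero counter. By Minsky's theorem [16], there is a fixed such machine for which it is undecidable, given $c$, whether it halts from the counters $(c,0)$.

**Theorem 15.** *There are a fixed frame and a fixed list for which the following problem is undecidable: given a rational prior, do its most flexible IAE updates under the repeated list settle? This holds for priors with the focal elements of Section 4.1, for which every update is defined.*

**Proof.** Take Minsky's machine. Modify it so that, instead of halting, it alternates forever between two new states. Call one of these two states *marked*.

*Encoding.* From the true depths at the start of a round, define
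$$
u=\delta(K_1),\qquad \xi_j=\frac{\delta(W_j)-\delta(W_k)}{4u}\quad(j=3,4,5).
$$
Say that the BBA *encodes* state $q$ and counters $c_1,c_2$ if $u>\log_2(k+4)$, every depth other than that of $K_2$ is at least $u$, and

$$
|\xi_3-q|\le\tfrac14,\qquad|5^{c_1}\xi_4-1|\le\tfrac14,\qquad|5^{c_2}\xi_5-1|\le\tfrac14. \tag{13}
$$

Some focal element has mass at least $1/(k+4)$, and it must be $K_2$. Replacing its depth by $0$ therefore gives a configuration within $\log_2(k+4)$ of the true depths. We start the ideal round from this configuration.

Under (13), the expression $\min\{1,\,2\ominus4|\xi_3-j|\}$ equals $1$ if $j=q$, and equals $0$ for every other state $j$. The expression $\min\{1,\,4\xi_4\ominus2\}$ equals $1$ if $c_1=0$ and equals $0$ otherwise; the second counter is tested likewise. A test bit $\beta$ is negated by $1\ominus\beta$. It multiplies a value $V\le C$ through $\min\{V,C\beta\}$. Thus Lemma 14 can carry out the machine's case distinctions exactly.

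*The list.* Choose $k$ large enough for the following fixed program, which forms one round.

1. Apply $\mathsf{sub}(\{3,4,5,k\})$ and clear all other registers. This leaves $\xi_3,\xi_4,\xi_5$ in registers $3,4,5$, and zero elsewhere.
2. Write $(1,0)$ into registers $1,2$ if $q$ is marked, and $(0,1)$ otherwise. Apply $\mathsf{show}$. Clear registers $1,2$ and apply $\mathsf{sub}(\{3,\dots,k\})$, which restores the contents left by step 1.
3. Replace registers $3,4,5$ by $25q'$, $25\lambda_1\xi_4$, $25\lambda_2\xi_5$. Here $q'$ is the next state, and $\lambda_i$ is $1/5$, $1$ or $5$ according as counter $i$ is incremented, unchanged or decremented. All the multipliers $25\lambda_i$ are integers, so Lemma 14 applies.
4. Apply $\mathsf{grow}$ twice and then $\mathsf{tick}$.

*Control of errors.* At the end of the ideal round, $K_1$ has depth $25u$. Every focal element other than $K_1,K_2$ has depth at least $50u$. Registers $3,4,5$ exceed register $k$ by $q'$, $\lambda_1\xi_4$ and $\lambda_2\xi_5$, all of which are bounded.

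The true depths differ from the ideal ones by at most a constant. Hence there is a constant $C_0>\log_2(k+4)$, independent of the input, such that for $u\ge C_0$,

$$
u'\ge20u,\qquad \max\bigl\{|\xi_3'-q'|,\ |\xi_4'-\lambda_1\xi_4|,\ |\xi_5'-\lambda_2\xi_5|\bigr\}\le C_0/u. \tag{14}
$$

Moreover, every new depth other than that of $K_2$ is at least $u'$.

Given $c$, choose an integer $u_0\ge6C_0\,5^{c+1}$ divisible by $5^c$. Take the configuration $[u_0;x]$ with $\delta(K_3)=\delta(W_0)=u_0$, with the initial state in register $3$, with $x_4=5^{-c}$ and $x_5=1$, and with all other registers empty. Give each $X\ne K_2$ the mass $2^{-\delta(X)}$, and give $K_2$ the remainder. This rational prior is computable from $c$ and satisfies (13) with zero errors.

Suppose the encoding holds at the start of rounds $0,\dots,n$. For $j\le n$, we have $u_j\ge20^ju_0$, and the counters after round $j$ are at most $c+j+1$. By (14), the three errors in (13) at the start of round $n+1$ are at most
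$$
\sum_{j\ge0}\frac{C_0\,5^{c+j+1}}{20^ju_0}=\frac{4C_0\,5^{c+1}}{3u_0}<\frac14 .
$$
By induction, every round executes one step of the machine.

*Conclusion.* Since $u_n\to\infty$, at each position of the list the true mass of the element with ideal depth $0$ tends to $1$.

If the original machine does not halt, the marked state is never visited. By Lemma 13, the element of depth $0$ at each position is the same in every round, and the updates settle.

If it halts, the element of depth $0$ after the second piece of $\mathsf{show}$ eventually alternates between $W_1$ and $W_2$. At that position, $\mathrm{Bel}(W_2)$ has both $0$ and $1$ as accumulation points, and the updates do not settle. □

## 5. Example

A small calculation shows the feature of DS conditioning behind Theorem 10. Put counts $x$ on $\{\theta\}$, $1$ on $\{\mu\}$ and $y$ on $\{\omega,\gamma\}$. For the piece $R=\{\theta,\omega,\mu\}$, Eq. (1) gives
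$$
\mathrm{Bel}(\{\theta\}|R)=\frac{x}{x+1+y},\qquad \mathrm{Pl}(\{\mu\}|R)=\frac1{x+1}.
$$

**Table 3.** Gains in the counts produced by one piece $R$

| $x$ | $y$ | Gain of $\mathrm{bel}(\{\theta\})$ | Gain of $\mathrm{pl}(\{\mu\})$ |
|---|---|---|---|
| 1 | 0 | 0.500 | 0.500 |
| 3 | 0 | 0.750 | 0.250 |
| 1 | 100 | 0.010 | 0.500 |
| 3 | 100 | 0.029 | 0.250 |

When $y=0$, the BBA is probabilistic, and whatever $\theta$ takes from $\mu$ goes to $\theta$ itself. When $y$ is large, $\theta$ suppresses $\mu$ just as strongly, but almost all the mass it takes goes to $\{\theta,\omega\}$. Its influence thus runs almost entirely in one direction. The pieces $R_i$ in Table 1 arrange such influences in a ring.

## 6. Conclusion and future research directions

The convergence established in [6] for one repeated proposition does not extend to repeated lists under either of the two weight rules studied here. Under proportional inertia, belief can swing forever over almost the whole unit interval, and the order of two early pieces can decide which end of the interval it stays near. Under the most flexible IAE rule, there is no decidable criterion for convergence, even with the frame and the evidence fixed.

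Our lists are long, and we have not tried to minimize the frames. The smallest frames on which these effects occur remain to be found.

It is also open how common oscillation is under proportional inertia. By (1), that rule preserves the pointwise order of belief functions. The theory of cooperative differential equations [17] therefore suggests convergence for almost every prior, but we have not proved this. Whether independent, identically distributed pieces of evidence always give almost sure convergence is a related question.
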